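# Learning to Route Among Many Sensor Subsets in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adaptive sensor acquisition with a dictionary of $t$ sensor subsets, each equipped with a classifier. Wang, Trapeznikov and Saligrama learn such systems by dynamic programming on a directed acyclic graph (DAG) with $2^t$ nodes. We replace this graph by one convex program in $O(t^2)$ functions, which can be solved with polynomially many calls to a binary cost-sensitive learner. For every data distribution, the solution competes with every sensor-by-sensor policy that ends in the dictionary, up to a factor $O(\log t)$ on that policy's acquisition cost. For subsets of equal cost the factor is the harmonic number $H_t$, and the exponential DAG cannot improve on it. The same program with $t^{(\log t)^{o(1)}}$ functions comes within any fixed $\varepsilon$ of the best such policy. Neither result is possible with a DAG of acquired sets: even when tailored to the distribution, it may need $t^{\Omega(\log t/\log\log t)}$ nodes, which is tight up to $\log\log t$ factors in the exponent.

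## 1 Introduction

When measurements are expensive, a classifier should decide for each example which sensors to acquire. Wang, Trapeznikov and Saligrama [1] model this decision by a DAG whose nodes are the sets acquired so far, and train it from the leaves to the root. To handle many sensors, they assume that a good system needs only a few sensor subsets. They select $t$ subsets and build the DAG of all their unions. This graph has $2^t$ nodes, and their experiments use $t=8$. Their consistency theorem concerns a fixed graph, so it does not compare the result with the policy that the assumption provides.

We ask whether the assumption makes routing tractable. Suppose a good policy ends in one of $t$ known subsets. We do not know the order in which it acquires sensors, and it may pass through exponentially many intermediate sets. Can we compete with it using resources polynomial in $t$?

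First, we show that we can. Our system walks among the subsets and *forgets* the measurements outside the current one. Optimizing a policy that forgets is normally a non-convex problem. We obtain a convex one by requiring that the probability mass moving between two subsets depend only on the sensors they share. Every sequential policy can be followed by a walk of this kind.

Next, we remove the logarithmic loss of this walk by adding nodes built from intersections of the subsets. Finally, we prove lower bounds. In the table, $R$ and $C$ are the error and expected cost of any policy that ends in the dictionary, and $H_t=\sum_{i\le t}1/i$.

| System | Nodes | Error plus cost | Theorem |
|---|---|---|---|
| Convex program | $t+1$ | at most $R+eH_tC$; at most $R+H_tC$ for equal costs | 2.3 |
| Convex program | $t^{(\log t)^{o(1)}}$ | at most $R+(1+\varepsilon)C+\varepsilon$ | 3.1 |
| DAG of unions [1] | $2^t$ | can be $R+H_tC$ for equal costs | 4.1 |
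| Any DAG of acquired sets | $t^{o(\log t/\log\log t)}$ | can exceed $1/4$ when $R+C=t^{-1/2+o(1)}$ | 4.2 |

The guarantees make no assumption on the distribution. The dictionary is an input, and we do not address how to choose it.

**Related Work:** Backward training [1, 2] and convex surrogates [3] have been used for acquisition graphs that are fixed in advance. Cost-sensitive trees [4, 5] search for the structure by alternating or greedy optimization. The greedy trees of [6] have a logarithmic guarantee on the worst-case cost of fitting the training sample. Other approximation guarantees use adaptive submodularity [8] or uniform inputs [9], or compare with non-adaptive selection [10]; see the survey [7]. We know of no earlier distribution-free method, polynomial in $t$, that competes with all policies ending in a dictionary.

For systems that never forget, our variables are the classical occupation measures or realization weights [11, 12]. Without perfect recall, policy optimization is NP-hard in general [12, 13]. The closest constraint to ours is that of Oosterhuis et al. [14], who optimize over selectors in which the probability of a subset depends only on its own measurements. Such a selector comes with no acquisition order and need not be executable at its nominal cost [15]. We constrain transitions instead, which makes every solution executable.

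We borrow the harmonic argument for uniform task systems [16], randomized doubling [17], the Frank–Wolfe method [18], random intersections as in dependent random choice [19], the merging schedule of Bentley and Saxe [20], and an entropy inequality for random subsets [21].

## 2 Adaptive Sensor Acquisition by Flows

We begin with an example. Let $\sigma_1=\{a,b,u\}$, $\sigma_2=\{a,b,v\}$ and $\sigma_3=\{a,w\}$. A policy reads $a$, then either reads $w$, or reads $b$ and chooses between $u$ and $v$. A system can follow it by acquiring $\sigma_1$ and switching when necessary. The switch to $\sigma_3$ is determined by $\sigma_1\cap\sigma_3=\{a\}$, and the switch to $\sigma_2$ by $\sigma_1\cap\sigma_2=\{a,b\}$. We can therefore tell which sensors each switch may use without knowing the policy.

### 2.1 Problem Formulation

An example $(x,y)$ is drawn from a distribution $\mathcal D$, where $x=(x^1,\dots,x^M)$ lists the sensor measurements. Sensor $m$ costs $c_m\ge0$, and $c(S)=\sum_{m\in S}c_m$. We are given subsets $\sigma_1,\dots,\sigma_t$, with $t\ge2$, and classifiers $f_j$ with losses $\ell_j(x,y)=\mathbb 1[f_j(x_{\sigma_j})\ne y]$. All rules are assumed measurable.

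A *policy* $\pi$ acquires sets $\emptyset=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_T$. Its *history* at time $\tau$ consists of $S_0,\dots,S_\tau$ and $x_{S_\tau}$. The history determines whether the policy stops and, if it does not, the set $S_{\tau+1}$. We put $S_{T+1}=S_T$.

A *dictionary policy* names an index $J$ with $S_T=\sigma_J$ when it stops, and applies $f_J$. Its error, cost and loss are
$$R(\pi)=\mathbb E\,\ell_J,\qquad C(\pi)=\mathbb E\,c(\sigma_J),\qquad \mathcal L(\pi)=R(\pi)+C(\pi).$$
Let $\mathrm{OPT}$ be the infimum of $\mathcal L$ over dictionary policies. Randomization does not lower it. If a Bayes optimal policy ends in the dictionary, then $\mathrm{OPT}$ is the Bayes cost.

Our system has a set $V$ of $K$ nodes. Node $v$ has a sensor set $Z_v$ and a stopping loss $\ell_v(x,y)\in[0,1]$. The root $0$ has $Z_0=\emptyset$. Dictionary node $j$ has the set $\sigma_j$ and the loss $\ell_j$. Nodes without a classifier have loss $1$. Let $c_{uv}=c(Z_v\setminus Z_u)$.

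A *flow* assigns to each ordered pair $u\neq v$ a function $F_{uv}(x)\ge0$ that **depends only on $x_{Z_u\cap Z_v}$**. Its inflows and outflows are
$$I_v=\mathbb 1[v=0]+\sum_uF_{uv},\qquad O_v=\sum_wF_{vw}.$$
The *router* $\pi_F$ starts at the root. From $v$ it moves to $w$ with probability $F_{vw}/\max(I_v,O_v)$, where $0/0=0$, and acquires the missing sensors of $Z_w$. With the remaining probability it stops and classifies. All these probabilities are functions of $x_{Z_v}$, so the router uses only measurements it has acquired. Its loss $\mathcal L(\pi_F)$ is its expected stopping loss plus its expected acquisition cost.

### 2.2 Learning a Flow

We minimize the surrogate
$$\Phi(F)=\mathbb E\Big[\sum_{u\ne v}c_{uv}F_{uv}+\sum_v\ell_v\,(I_v-O_v)_+\Big].\tag{1}$$
No conservation constraint is imposed.

**Lemma 2.1.** *The function $\Phi$ is convex. For every flow, the router stops almost surely and $\mathcal L(\pi_F)\le\Phi(F)$.*

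*Proof.* Convexity holds because $I_v-O_v$ is affine in $F$ and $\ell_v\ge0$.

Fix $(x,y)$, and let $n_v^k$ be the expected number of visits to $v$ within $k$ moves. Then $n_v^0\le I_v$, and
$$n_v^{k+1}=\mathbb 1[v=0]+\sum_u n_u^k\frac{F_{uv}}{\max(I_u,O_u)}.$$
By induction, $n_v^k\le I_v$ for all $k$, so the walk has finite expected length. It uses the edge $(u,v)$ at most $F_{uv}$ times in expectation, paying at most $c_{uv}$ each time. It stops at $v$ with probability at most $(I_v-O_v)_+$. Summing and averaging over $(x,y)$ proves the bound. ∎

To minimize (1), we reduce it to binary cost-sensitive learning. Let $\mathcal H_{uv}$ be a class of $\{0,1\}$-valued functions of $x_{Z_u\cap Z_v}$. Given a weight function $w(x,y)$, the subroutine *Learn* returns $h\in\mathcal H_{uv}$. We assume that $\mathbb E[wh]$ exceeds its infimum over $\mathcal H_{uv}$ by at most $\xi$, in expectation over the training sample.

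> **Algorithm 1: Flow Boosting**
>
> **Input:** nodes $V$, accuracy $\varepsilon$, subroutine *Learn*.
>
> Set $F=0$, $\beta=\varepsilon/(2K)$ and $\psi(z)=\beta\ln(1+e^{z/\beta})$.
>
> **For** $s=1,\dots,\lceil 8K^4/\varepsilon^2\rceil$:
> 1. For each $u\ne v$, set $w_{uv}=c_{uv}+\ell_v\psi'(I_v-O_v)-\ell_u\psi'(I_u-O_u)$.
> 2. For each $u\ne v$, obtain $h_{uv}$ from *Learn* with weights $w_{uv}$ on a fresh sample.
> 3. Set $F\leftarrow(1-\gamma_s)F+\gamma_sh$, where $\gamma_s=2/(s+1)$.
>
> **Output:** the router $\pi_F$.

**Theorem 2.2.** *Let $\varepsilon\in(0,1]$. Algorithm 1 makes $O(K^6/\varepsilon^2)$ calls to Learn. For every flow $G$ with $G_{uv}\in\operatorname{conv}\mathcal H_{uv}$, its output satisfies*
$$\mathbb E\,\mathcal L(\pi_F)\le\Phi(G)+\varepsilon+K^2\xi.$$

*Proof.* Let $\Phi_\beta$ be (1) with $\psi$ in place of the positive part. It is convex, and $\Phi\le\Phi_\beta\le\Phi+K\beta$. Its derivative at $F$ in a direction $D$ is $\sum_{u\ne v}\mathbb E[w_{uv}D_{uv}]$.

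Two $[0,1]$-valued flows differ by at most $2K$ in each $I_v-O_v$, and $\psi''\le1/(4\beta)$. Hence
$$\Phi_\beta(F+\gamma(h-F))\le\Phi_\beta(F)+\gamma\sum_{u\ne v}\mathbb E[w_{uv}(h_{uv}-F_{uv})]+\gamma^2\frac{K^3}{2\beta}.$$
By the guarantee of *Learn* and convexity, the sum has expectation at most $\Phi_\beta(G)-\Phi_\beta(F)+K^2\xi$.

Let $a_s=\mathbb E\,\Phi_\beta(F)-\Phi_\beta(G)-K^2\xi$ after round $s$. Then
$$a_s\le(1-\gamma_s)a_{s-1}+\gamma_s^2K^3/(2\beta).$$
Since $\gamma_1=1$, induction gives $a_s\le2K^3/(\beta(s+1))$. After the last round this is at most $\varepsilon/2$. Adding $K\beta=\varepsilon/2$ and applying Lemma 2.1 completes the proof. ∎

### 2.3 Analysis

It remains to show that the surrogate has a good minimum. This is our main result.

**Theorem 2.3.** *Let $V$ consist of the root and the $t$ dictionary nodes. For every distribution and every dictionary policy $\pi$ that uses at most $s$ of the subsets, there is a $\{0,1\}$-valued flow $G$ with*
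$$\Phi(G)\le R(\pi)+eH_s\,C(\pi).$$
*If those subsets have equal cost, the factor $e$ can be dropped.*

The factor depends on the number of subsets that $\pi$ uses. Enlarging the dictionary therefore does not weaken this bound.

The proof turns any way of following $\pi$ into a flow. A *tracker* of $\pi$ is a sequence of nodes $0=v_0,v_1,\dots,v_{T+1}$ such that:

1. $S_\tau\subseteq Z_{v_\tau}$;
2. $v_{\tau+1}$ is determined by the history of $\pi$ at time $\tau$ and an independent random seed;
3. a node that has been left is never entered again.

A tracker may also *quit* at time $\tau$, based on the same information, in which case it ends at $v_\tau$. Its loss is the stopping loss of its last node plus $\sum_\tau c(Z_{v_{\tau+1}}\setminus Z_{v_\tau})$.

**Lemma 2.4.** *For every tracker there is a $\{0,1\}$-valued flow $G$ such that $\Phi(G)$ is at most the tracker's expected loss.*

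*Proof.* Fix a seed for which the expected loss is at most its average. For $u\ne v$, let $G_{uv}(x)$ indicate that the tracker moves from $u$ to $v$ on $x$.

Suppose it does so at time $\tau$. Since $S_\tau\subseteq S_{\tau+1}$, property 1 gives $S_\tau\subseteq Z_u\cap Z_v$. If $x'$ agrees with $x$ on $Z_u\cap Z_v$, then $\pi$ has the same history on $x'$ up to time $\tau$. By property 2, $G_{uv}(x')=1$. Thus $G_{uv}$ depends only on $x_{Z_u\cap Z_v}$, and $G$ is a flow.

By property 3, the edges with $G_{uv}(x)=1$ form a simple path from the root. Hence $I_v-O_v$ equals $1$ at the last node and $0$ elsewhere. The integrand of (1) is then exactly the tracker's loss. ∎

*Proof of Theorem 2.3.* Consider only the subsets that $\pi$ uses. Let $B_\tau=\{j:S_\tau\subseteq\sigma_j\}$ for $1\le\tau\le T$, and let $B_{T+1}=\{J\}$. These sets decrease and all contain $J$. For any ordering of the indices, taking $v_\tau$ to be the first element of $B_\tau$ defines a tracker that ends at $J$. We charge each visited node its full cost.

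Suppose the costs are equal, and choose the ordering uniformly at random. Fix $x$. List the elements of $B_1$ in decreasing order of the last $\tau$ for which they belong to $B_\tau$. If the $i$-th listed index is visited, it is first in the last $B_\tau$ that contains it. That set contains the first $i$ listed indices, so this has probability at most $1/i$. The expected number of visited subsets is therefore at most $H_s$.

For general costs, draw $U$ uniformly from $[0,1]$ and put $j$ in the class $i(j)=\lceil\ln c(\sigma_j)-U\rceil$. Place the subsets of cost zero first, then the classes in increasing order, each ordered uniformly at random. No class above $i(J)$ is visited. By the preceding argument, each class receives at most $H_s$ visits in expectation.

If $c(\sigma_J)=0$, nothing is paid. Otherwise the expected payment given $x$ and $U$ is at most
$$H_s\sum_{i\le i(J)}e^{i+U}=H_s\,\frac e{e-1}\,e^{i(J)+U}.$$
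The variable $i(J)+U-\ln c(\sigma_J)$ is uniform on $[0,1)$, so $\mathbb E_U\,e^{i(J)+U}=(e-1)c(\sigma_J)$. Averaging over $x$ and applying Lemma 2.4 proves the theorem. ∎

**Consistency:** Suppose the classes $\mathcal H_{uv}$ have VC dimension at most $D$, and *Learn* minimizes empirical risk on $n$ examples. The standard VC bound gives $\xi=O\big((1+\max c_{uv})\sqrt{D/n}\big)$, uniformly over the weights used by the algorithm.

For Euclidean sensors, take the binary histogram rules on refining finite partitions that generate the Borel sets. They approximate each $G_{uv}$ in $L^1(\mathcal D)$, and $\Phi$ is Lipschitz in these norms. Let the partitions refine and $\varepsilon$ decrease slowly with the sample size. Theorems 2.2 and 2.3 then give, for every distribution,
$$\limsup\ \mathbb E\,\mathcal L(\pi_F)\le\inf_\pi\big(R(\pi)+eH_tC(\pi)\big)\le eH_t\,\mathrm{OPT}.$$
For fixed classes, the comparison is with the best flow in their convex hulls.

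**Computational Efficiency:** Algorithm 1 solves $O(t^6/\varepsilon^2)$ binary problems, whereas [1] solves a multiclass problem at each of $2^t$ nodes. If $\mathcal D$ is an explicit table of $n$ examples, no subroutine is needed. Minimizing (1) is then a linear program with $O(nt^2)$ variables, so the bound of Theorem 2.3 is attained in polynomial time.

### 2.4 Generalization to Other Objectives

The proofs apply to any losses $\ell_j\in[0,1]$.

A budget on expected cost can replace the penalty. The proof of Lemma 2.1 bounds cost and error separately by the two sums in (1). If we average the flow of Lemma 2.4 over the seed, its error sum is $R(\pi)$ and its cost sum is at most $eH_sC(\pi)$. So minimizing the error sum subject to a cost sum of at most $eH_tB$ matches the accuracy of every dictionary policy with budget $B$.

Real-valued scores $g_{uv}$ can also be used. Substitute $(g_{uv})_+$ in the costs and inflows, and $g_{uv}$ in the outflows. The result is a convex upper bound on $\Phi(g_+)$, with equality when $g\ge0$. For the polynomial decision functions used in [1], its empirical minimization is a single linear program.

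## 3 Near-Optimal Sensor Acquisition

The logarithmic loss arises because the tracker buys whole subsets and later abandons them. We now let it buy only sensors that it is very likely to need.

**Theorem 3.1.** *Fix $\varepsilon\in(0,1]$ and an integer $d\ge1$. From the dictionary alone one can list a node set of size*
$$K=t^{\,O_{\varepsilon,d}\left((\ln t)^{1/d}(\ln\ln t)^{d+1}\right)}$$
*with the following property. For every distribution and every dictionary policy $\pi$, some $\{0,1\}$-valued flow $G$ satisfies*
$$\Phi(G)\le R(\pi)+(1+\varepsilon)C(\pi)+\varepsilon.$$

Letting $d$ grow slowly gives $K=t^{(\log t)^{o(1)}}$. Algorithm 1 applies without change.

### 3.1 Constructing the Nodes

Let $\eta=\varepsilon/(4d)$. Choose integers $\rho,b\ge2$ with
$$(\rho-1)\eta\ge\ln(b^d/\eta),\qquad b\ge\rho\,(7\ln t/\varepsilon)^{1/d}.\tag{2}$$
For any $t$, a sufficiently large $\rho$ and the least admissible $b$ will do. For large $t$ we may take $\rho=\lceil(2/\eta)\ln\ln t\rceil$. Put $k_l=\rho^{d-l}$ for $0\le l\le d$.

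A *piece of level $l<d$* is a tuple of $k_l$ dictionary indices. Its sensor set is the intersection of the corresponding subsets. A node is a list of at most $b-1$ pieces of each level, arranged by decreasing level, and its sensor set is the union of those of its pieces. The empty list is the root. We also include the dictionary nodes. A list contains at most $2b\rho^d$ indices, so $K\le(t+1)^{2b\rho^d}+t$, as claimed.

### 3.2 Tracking a Policy with Intersections

*Proof of Theorem 3.1.* Let $P_\tau$ be the conditional law of $J$ given the history of $\pi$ at time $\tau$. Choose a version supported on $\{j:S_{\tau+1}\subseteq\sigma_j\}$, with $P_T$ the point mass at $J$. This process is a martingale, and it remains one when an independent seed is revealed. Since $T\le M$, optional stopping applies throughout.

**The tracker.** At a time $\tau<T$, the tracker stays in place if its node contains $S_{\tau+1}$. Otherwise it performs its next *refresh*. At refresh number $b^d$ it quits. At refresh number $n<b^d$, let $l$ be the largest integer such that $b^l$ divides $n$. The tracker discards all pieces of level below $l$ and appends a piece of $k_l$ independent samples from $P_\tau$. The new piece contains $S_{\tau+1}$. At time $T$ the tracker discards all pieces and moves to $J$.

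After refresh $n$, the numbers of pieces at the different levels are the base-$b$ digits of $n$. So each list is a node, and no node is entered twice. Whenever a piece is discarded, so are all younger pieces. Write $\tau_n$ for the time of refresh $n$.

**The tracker rarely quits.** Let $N$ be the number of refreshes and let $r_n=\Pr(N\ge n)$. Suppose refresh $n<b^d$ occurs. Let $\theta$ be the time of the next refresh, or $T$ if there is none, and put
$$\Delta=P_{\tau_n}\big(\{j:S_{\theta+1}\not\subseteq\sigma_j\}\big).$$
The law $P_\theta$ vanishes on this set, so $\mathrm{KL}(P_\theta\|P_{\tau_n})\ge-\ln(1-\Delta)\ge\Delta$. By the martingale property, the expected divergence equals the expected decrease in Shannon entropy from $P_{\tau_n}$ to $P_\theta$.

Fix $x$ and the earlier samples. The sets $\{j:S_{\tau+1}\not\subseteq\sigma_j\}$ increase with $\tau$. Consider the largest of them with $P_{\tau_n}$-mass below $1/(2k_0)$. The new piece has an index in this set with probability at most $1/2$, and a further refresh with $\Delta<1/(2k_0)$ requires such an index. Markov's inequality now gives
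$$r_{n+1}\le r_n/2+2k_0\,\mathbb E[\Delta;\,N\ge n].$$
The entropy decreases telescope to at most $\ln t$. Summing over $n$ yields
$$\mathbb EN\le2+4k_0\ln t\le7\rho^d\ln t.$$
By (2), the probability of quitting is at most $\mathbb EN/b^d\le\varepsilon$.

**Few purchases are wasted.** For accounting purposes, let a tracker that has quit stay in place until time $T$ and then move to $J$. This can only increase its payments.

Fix a sensor $m$ and let $p_\tau=P_\tau(\{j:m\in\sigma_j\})$. Let $B$ count the times $m$ enters the tracker's sensor set, and let $D$ count the times it leaves. Then
$$\mathbb EB=\mathbb ED+p_0.\tag{3}$$

Call the oldest present piece containing $m$ its *owner*. A piece is the owner either throughout its life or never. Let $W_n$ indicate that refresh $n$ creates an owner. When an owner is discarded at a refresh, either $m$ leaves or the new piece becomes the owner, and the new piece has a higher level. Thus each stay of $m$ has at most $d$ owners, and
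$$\sum_nW_n\le dB.\tag{4}$$

Suppose refresh $n$ creates an owner of level $l$, and write $p=p_{\tau_n}$. Let $\zeta$ be the time at which this piece is discarded. If $\zeta<T$, its replacement consists of at most $k_{l+1}$ fresh samples, and so misses $m$ with probability at most $k_{l+1}(1-p_\zeta)$. If $\zeta=T$, then $1-p_\zeta$ is the indicator that $m$ leaves. By optional stopping, given everything up to and including refresh $n$, the probability that $m$ leaves with this owner is at most $k_{l+1}(1-p)$.

If $k_{l+1}(1-p)>\eta$, then the piece is unlikely to contain $m$ in the first place. By (2), it does so with probability
$$p^{k_l}\le p\,e^{-(k_l-1)\eta/k_{l+1}}\le p\,e^{-(\rho-1)\eta}\le p\,\eta/b^d.$$
Also $\mathbb E[p_{\tau_n};N\ge n]\le p_0$. Combining the two cases, the probability that refresh $n$ creates an owner with which $m$ leaves is at most $\eta\,\mathbb EW_n+\eta p_0/b^d$.

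Summing over $n$ and using (4) gives $\mathbb ED\le\eta d\,\mathbb EB+\eta p_0$. With (3),
$$\mathbb EB\le\frac{1+\eta}{1-\eta d}\,p_0\le(1+\varepsilon)\Pr(m\in\sigma_J).$$
Multiplying by $c_m$ and summing bounds the expected payment by $(1+\varepsilon)C(\pi)$. The expected stopping loss is at most $R(\pi)+\varepsilon$. Lemma 2.4 completes the proof. ∎

When $d=1$, nothing is discarded before the last move. If that move adds $\sigma_J$ to the current set and applies $f_J$, the tracker is an ordinary DAG system. Hence a DAG with $t^{O_\varepsilon(\ln t\,(\ln\ln t)^2)}$ nodes attains the bound of Theorem 3.1.

## 4 Lower Bounds

We give three constructions. In each, the label $y$ is a uniform bit, and $f_j$ returns $y$ whenever $x_{\sigma_j}$ determines it.

### 4.1 Systems That Acquire Whole Subsets

**Theorem 4.1.** *For every $t$ there is an instance with subsets of equal positive cost on which every system that acquires only whole subsets has loss at least $H_t\,\mathrm{OPT}$. This includes the DAG of all $2^t$ unions, with any node classifiers.*

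*Proof.* Use one sensor for each nonempty $A\subseteq[t]$, and let $\sigma_j=\{A:j\in A\}$. Singletons cost $\lambda=1/(2H_t)$ and the other sensors are free.

Form a chain of sets by deleting the elements of $[t]$ one at a time in uniformly random order. Each sensor on the chain displays the next set, except that the final singleton displays $y$. All other sensors are blank. A policy can follow the chain to its singleton $\{J\}$ and then complete $\sigma_J$. Thus $\mathrm{OPT}=\lambda$.

Suppose a system has not seen $y$, and the last chain set it knows is $A$, of size $a$. The remaining deletion order is uniform. Stopping gives error $1/2$. Acquiring $\sigma_j$ with $j\notin A$ reveals nothing new. Acquiring it with $j\in A$ costs $\lambda$ and reveals the chain up to the deletion of $j$. The new size is uniform on $\{0,\dots,a-1\}$, where $0$ means that $y$ has been seen.

The optimal remaining loss therefore satisfies $V_0=0$ and
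$$V_a=\min\Big\{\frac12,\ \lambda+\frac1a\sum_{i<a}V_i\Big\}.$$
Since $\sum_{i<a}H_i=aH_a-a$, the solution is $V_a=\lambda H_a$. ∎

### 4.2 Systems with Few Acquired Sets

A *$K$-node DAG system* is a possibly randomized policy whose successive acquired sets all belong to a fixed family of $K$ sets. We allow the family to depend on the distribution, and we allow arbitrary decision rules and classifiers.

**Theorem 4.2.** *Let $q\ge2$ be even and $t=q^{2q}$. There is an instance with $\mathrm{OPT}=(q+1)/\sqrt t$ on which every $K$-node DAG system with loss at most $1/4$ has*
$$K+1\ge\tfrac12\,t^{q/24}=t^{\Omega(\log t/\log\log t)}.$$

On this instance, a flow on $t+1$ nodes has loss at most $H_t(q+1)/\sqrt t$, which tends to zero. The theorem also separates two assumptions that [1] treats as equivalent: having few final subsets does not imply having comparably few branching nodes.

We use a special case of the entropy contraction in [21] and include its short proof.

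**Lemma 4.3.** *Let $A$ be a random $a$-element subset of $[t]$, and let $A'$ be a uniform $a'$-element subset of $A$. Then $\mathrm{KL}(A'\|\mathrm{uniform})\le(a'/a)\,\mathrm{KL}(A\|\mathrm{uniform})$.*

*Proof.* List $A$ in random order as $X_1,\dots,X_a$. Let $D_i$ be the divergence of $(X_1,\dots,X_i)$ from the uniform law on tuples of distinct elements. It equals the divergence of the unordered set. With $r=t-i+1$, exchangeability gives
$$D_{i+1}-2D_i+D_{i-1}=\mathrm I(X_i;X_{i+1}\mid X_{<i})-\ln\frac r{r-1}.$$
Given $X_{<i}$, the variables $X_i$ and $X_{i+1}$ have a common law on $r$ values and are never equal. Independent copies would be equal with probability at least $1/r$. So the mutual information is at least $\ln\frac r{r-1}$. Thus $D_i$ is convex in $i$, and $D_0=0$. ∎

*Proof of Theorem 4.2.* Put $g=q^2$, so that $t=g^q$. For $0\le l\le q$, the sensors of level $l$ are the subsets of $[t]$ of size $t/g^l$. They have equal costs, which sum to $g^l/\sqrt t$. Let $\sigma_j=\{A:j\in A\}$. It contains a fraction $g^{-l}$ of level $l$, so it costs $(q+1)/\sqrt t$.

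Draw a uniform chain $[t]=A_0\supset A_1\supset\dots\supset A_q$ with $A_l$ in level $l$. Each sensor displays a binary string in each of the slots $0,\dots,q$. The strings are uniformly random subject to one constraint per slot: the XOR of slot $l$ over the sensors $A_0,\dots,A_l$ encodes $A_{l+1}$ if $l<q$, and encodes $y$ if $l=q$. A policy can decode the chain one sensor at a time, reach $A_q=\{J\}$, and complete $\sigma_J$. This gives the value of $\mathrm{OPT}$.

Fix a DAG system with loss at most $1/4$. Let $N_l$ be its first node containing all of $A_0,\dots,A_l$, or $\perp$ if there is none. Before that node is read, all strings seen in slots $l,\dots,q$ are independent and uniform, and the law of the other slots depends only on $A_0,\dots,A_l$. This has two consequences.

First, the error is at least $\frac12\Pr(N_q=\perp)$. So with probability at least $1/2$, the node $N_q$ exists and costs at most $1$.

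Second, given $A_l$ and $N_{\le l}$, the set $A_{l+1}$ is still a uniform subset of $A_l$ of its prescribed size. Applying Lemma 4.3 conditionally on $N_{\le l}$ gives, for $l<q$,
$$\mathrm I(A_{l+1};N_{\le l})\le\frac1g\,\mathrm I(A_l;N_{\le l})\le\frac{q\ln(K+1)}g.\tag{5}$$

Now resample the chain sets. Given $N_0,\dots,N_q$, draw $A_0',\dots,A_q'$ independently, with $A_l'$ following the conditional law of $A_l$ given $N_{\le l}$. Then $(A_l',N_{\le l})$ has the same law as $(A_l,N_{\le l})$. In particular, $A_l'$ is uniform on its level. Also, $A_l'$ and $A_{<l}'$ are independent given $N_{<l}$. Let $P$ be the joint law of the resampled sets and $Q$ the product of their marginals. By the chain rule and (5),
$$\mathrm{KL}(P\|Q)=\sum_{l=1}^q\mathrm I(A_l';A_{<l}')\le\sum_{l=1}^q\mathrm I(A_l;N_{<l})\le\ln(K+1).$$

Let $E$ be the event that some node of cost at most $1$ contains all the resampled sensors. If $N_q$ exists, then $A_l'\in N_l\subseteq N_q$ for every $l$, because a DAG never forgets. Hence $P(E)\ge1/2$.

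A node of cost at most $1$ contains at most a fraction $g^{q/2-l}$ of level $l$. Hence
$$Q(E)\le K\prod_{l>q/2}g^{q/2-l}\le Kt^{-q/8}.$$
The data processing inequality gives $P(E)\ln(1/Q(E))\le\mathrm{KL}(P\|Q)+\ln2$. Therefore $t^{q/8}\le4(K+1)^3$, which proves the theorem. ∎

### 4.3 Exact Optimization

Finally, some approximation is necessary for any efficient method.

**Theorem 4.4.** *For distributions given by a sampler, it is NP-hard to distinguish $\mathrm{OPT}=1/4$ from the case in which every policy, whether or not it ends in the dictionary, has loss above $1/4$. Under the Exponential Time Hypothesis, this cannot be done in time $2^{o(t)}$ times a polynomial in the input size.*

*Proof.* Take a 3-CNF formula on $n$ variables. An example has a random *type*, which is a variable or a clause, and each type has positive probability. There is a sensor for each literal, a private sensor for each type, and one key sensor. Each costs $1/(8n+4)$.

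A clause owns one subset, consisting of its private sensor and all literal sensors. A variable owns two subsets. Each consists of its private sensor, the key, and all literal sensors except one of its own two literals. Every subset costs $1/4$.

Each sensor displays two bits. They are uniformly random, except that the XOR of the $i$-th bits over the $i$-th subset owned by the example's type equals $y$. In addition, the key displays the type, and a literal sensor displays the type if it is a clause containing that literal.

A policy has no information about $y$ until it has acquired a subset owned by the type. Its loss is therefore at least $1/4$, and equality requires that it always acquire exactly such a subset.

If the formula is satisfiable, read the true literals. If a clause name appears, complete that clause's subset. Otherwise read the key, and complete the variable's subset that omits its false literal. This dictionary policy has loss $1/4$.

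Conversely, suppose some policy has loss $1/4$. We may assume that it is deterministic and reads one sensor at a time. Answer its literal queries with zero bits and no name, until it first requests another kind of sensor. This run has positive probability under every variable type. So the literals read contain no complementary pair, and the requested sensor lies in a subset owned by a variable. It therefore lies in no subset owned by a clause. Hence the run is impossible under every clause type, which means that every clause contains a literal that was read. The formula is satisfiable.

Since $t$ is linear in the number of variables and clauses, the sparsification lemma [22] gives the second claim. ∎

We leave open whether a constant factor can be attained in time polynomial in $t$. By Theorem 4.1, such a method would have to acquire parts of subsets.
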